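\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{A Dynkin Classification of Double Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

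\begin{document}

\maketitle

\begin{abstract}
We classify symmetric double saddle-point systems with semidefinite diagonal blocks by the inequalities that their Schur complements satisfy. At most 33 numbers, attached to the Dynkin diagram $\mathsf E_6$, determine the best constant in every inequality between norms built from the blocks by sums and Schur complements, up to a power and a factor independent of the data. For definite diagonal blocks, we consider the block-diagonal preconditioners given by rational formulas that respect direct sums and changes of basis and tolerate inexact blocks. Up to spectral equivalence, exactly 36 of them are robust for all data. For triple saddle-point systems with definite diagonal blocks there is no finite list of such numbers, and it is undecidable whether given inequalities imply the robustness of a given preconditioner.
\end{abstract}

\section{Introduction}
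\label{sec:intro}

Symmetric double saddle-point matrices are usually written in one of the two forms
\begin{equation}
\label{eq:forms}
\sA=\begin{bmatrix}A_1&B_1^T&B_2^T\\B_1&-A_2&0\\B_2&0&-A_3\end{bmatrix}
\quad\text{and}\quad
\sT=\begin{bmatrix}A_1&B_1^T&0\\B_1&-A_2&B_2^T\\0&B_2&A_3\end{bmatrix},
\qquad A_i\succeq0 .
\end{equation}
Bradley and Greif \cite{bg26} organize the subject around these block-arrow and block-tridiagonal forms, and they end with two questions. Which properties of double and multiple saddle-point systems go beyond the classical $2\times2$ theory? And why do similar preconditioners cluster the eigenvalues of $\sA$ less well than those of $\sT$?

Most of the existing theory analyzes one preconditioner at a time. The Schur complement preconditioner of Murphy, Golub, and Wathen \cite{mgw} has been extended to block-tridiagonal matrices \cite{bmpp,bg23,sz} and to block-arrow matrices \cite{bb18,bb26,bg26}. In the setting of operator preconditioning \cite{mw}, Zulehner \cite{z11} and Beigl, Sogn, and Zulehner \cite{bsz} showed that the robustness of a block-diagonal preconditioner amounts to a few spectral equivalences. These equivalences must still be proved for each new choice, and there are infinitely many ways to nest Schur complements. Our goal is to treat all such inequalities at once. The answer depends on the following graph.

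\begin{definition}
\label{def:pattern}
A \emph{pattern} is a finite connected bipartite graph. Its vertices are called \emph{fields}, its two sides are called \emph{primal} and \emph{dual}, and some fields are marked as \emph{weighted}. An \emph{instance} of the pattern is a real matrix
\[
\sK=\begin{bmatrix}A_+&B^T\\B&-A_-\end{bmatrix},
\]
where $A_+$ and $A_-$ are block diagonal, with one block $A_i\succeq0$ of size $n_i\ge0$ for each primal and each dual field, respectively. The block $A_i$ is zero if $i$ is not weighted. The matrix $B$ has an arbitrary block $B_e\in\R^{n_j\times n_i}$ for each edge $e:i\to j$ from a primal to a dual field, and is zero elsewhere. The instance is \emph{definite} if $A_i\succ0$ for all weighted $i$. The \emph{diagram} of the pattern is obtained by attaching a new pendant vertex to each weighted field.
\end{definition}

We impose no conditions on sizes or ranks unless we say so. The diagram of a double saddle-point system is $\mathsf E_6$ or a part of it. An \emph{estimate} is an inequality between two norms that are built from the blocks by sums and Schur complements (Definition~\ref{def:schur}). We prove the following.

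\begin{enumerate}[label=(\roman*)]
\item If the diagram is a Dynkin diagram, then finitely many generalized inf-sup constants control the best constant of every estimate, from above and from below, on every instance (Theorem~\ref{thm:main}). For any other diagram, no finite list of numbers does so (Theorem~\ref{thm:converse}).
\item For definite double saddle-point instances, an implication between estimates is true if and only if it is true on at most 33 explicit one-parameter families, whose blocks have size at most three (Theorem~\ref{thm:rules}).
\item For nonsingular systems with $A_1\succ0$ and $A_2=A_3=0$, every positive definite block-diagonal preconditioner built from such norms is robust for $\sT$. For $\sA$, each one is either robust or governed by a single principal angle (Theorem~\ref{thm:unreg}).
\item For $A_1,A_2,A_3\succ0$, exactly 36 block-diagonal preconditioners are robust for all data, up to spectral equivalence, among the rational formulas of Definition~\ref{def:adm} (Theorem~\ref{thm:list}). The classical count is two.
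\item For definite triple saddle-point instances, no algorithm decides whether given estimates imply that a given preconditioner is robust (Theorem~\ref{thm:undec}).
\end{enumerate}

Several of our tools come from other fields. Sums and parallel sums \cite{ad} of positive operators correspond to sums and intersections of operator ranges \cite{fw}. Our norms are weighted versions of the positive primitive formulas of module theory, and Lemma~\ref{lem:compare}(iii) adapts their free realizations \cite{prest}. Finiteness comes from Gabriel's theorem \cite{gabriel}, and the upper bound in Theorem~\ref{thm:main} makes a factorization argument of Auslander--Reiten theory \cite{ars} quantitative. Enomoto and Watatani \cite{ew} decompose triples of subspaces of a Hilbert space under additional closedness and dimension assumptions. We do not decompose the given system, and so we need no assumptions of this kind.

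Section~\ref{sec:examples} lists the diagrams of common systems. In Section~\ref{sec:opt} we write Schur complements as constrained minima and reduce estimates to inclusions of subspaces. Section~\ref{sec:properties} contains the classification, and Section~\ref{sec:prec} applies it to preconditioning. We discuss its scope in Section~\ref{sec:conclusion}.

\section{Examples of diagrams}
\label{sec:examples}

In $\sT$, fields 1 and 3 are primal and field 2 is dual. In $\sA$, field 1 is primal and fields 2 and 3 are dual. Table~\ref{tab:diagrams} sorts applications surveyed in \cite{bg26} by their diagrams. The column ``tests'' is explained in Section~\ref{sec:indec}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|l|}
\hline
form & zero blocks & diagram & tests & applications\\
\hline\hline
classical & none & $\mathsf A_4$ & 8 & \\ \hline
$\sT$ & $A_2,A_3$ & $\mathsf A_4$ & 9 & constrained least squares, dual-dual methods\\ \hline
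$\sT$ & $A_2$ & $\mathsf A_5$ & 13 & PDE-constrained optimization\\ \hline
$\sA$ & $A_2,A_3$ & $\mathsf D_4$ & 11 & two sets of equality constraints\\ \hline
$\sT$ & $A_3$ & $\mathsf D_5$ & 18 & tearing and interconnecting\\ \hline
$\sA$ & $A_2$ or $A_3$ & $\mathsf D_5$ & 18 & liquid crystals, Stokes--Darcy\\ \hline
$\sT$ or $\sA$ & none & $\mathsf E_6$ & 33 & poroelasticity, magma dynamics\\ \hline
\end{tabular}
\caption{Diagrams of classical and double saddle-point systems}
\label{tab:diagrams}
\end{table}

The \emph{triple saddle-point pattern} is a path of four weighted fields. Its diagram has two vertices of degree three, so it is not a Dynkin diagram.

\section{Optimization interpretation}
\label{sec:opt}

\subsection{Schur norms}

To cover semidefinite blocks, we use the word \emph{norm} for a function $\R^n\to[0,\infty]$ that is finite precisely on a subspace, where its square is a positive semidefinite quadratic form. Sums of squares, compositions with linear maps, and minima over the fibers of a linear map preserve this class, and the minima are attained. The dual norm is given by $\|y\|_*^2=\sup_x(2y^Tx-\|x\|^2)$. Equivalently, $\|y\|_*$ is the least $c$ such that $|y^Tx|\le c\|x\|$ whenever $\|x\|<\infty$. Here and below, a least constant is $\infty$ if no finite one exists. The dual of the dual is the original norm. The symbols $|\cdot|$ and $\dist$ refer to the Euclidean norm.

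A \emph{system} $K$ consists of spaces $V_i=\R^{n_i}$, linear maps $B_e:V_i\to V_j$, and a norm $|\cdot|_i$ on each weighted field. An instance defines a system: $|x|_i$ is $(x^TA_ix)^{1/2}$ on a primal field, and the dual of this norm on a dual field. Thus $|r|_j^2=r^TA_j^{-1}r$ if $j$ is dual and $A_j\succ0$.

An \emph{assembled matrix} acts between products of the spaces $V_i$, with repetitions allowed. Each of its blocks is zero, a fixed multiple of the identity of a field, or a fixed multiple of some $B_e$.

\begin{definition}
\label{def:schur}
A \emph{Schur norm} $F$ is a formula
\begin{equation}
\label{eq:schur}
\|x\|_F^2=\min\Big\{\sum_{l\in\Lambda}|u_l|_{i(l)}^2\ :\ Lu=0,\ Ru=x\Big\},\qquad\min\emptyset=\infty,
\end{equation}
where $L$ and $R$ are assembled matrices, $u_l\in V_{i(l)}$, and $i(l)$ is weighted for $l\in\Lambda$. An \emph{estimate} $E$, written $F\sqsubseteq G$, is a pair of Schur norms on the same product of fields. Its constant $c_E(K)$ is the least $c\ge1$ such that
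\[
\|x\|_G\le c\,\|x\|_F\quad\text{whenever }\|x\|_F<\infty .
\]
The estimate \emph{holds uniformly} on a family of systems if $c_E$ is bounded on that family. We write $F\simeq G$ for the two estimates $F\sqsubseteq G$ and $G\sqsubseteq F$.
\end{definition}

We write $U_i$ for the Schur norm $|\cdot|_i$, $V_i$ for the norm that vanishes on all of $V_i$, and $0$ for the norm that is finite only at the origin. If $F$ and $G$ are Schur norms and $L$ is assembled, then the following are Schur norms as well:
\begin{gather*}
\|x\|_{F\wedge G}^2=\|x\|_F^2+\|x\|_G^2,\qquad
\|x\|_{F\vee G}^2=\min_{y+z=x}\big(\|y\|_F^2+\|z\|_G^2\big),\\
\|x\|_{L^{-1}F}=\|Lx\|_F,\qquad \|x\|_{LF}=\min_{Ly=x}\|y\|_F,\qquad
\|(x,y)\|_{F\times G}^2=\|x\|_F^2+\|y\|_G^2 .
\end{gather*}
The notation $L^{-1}$ indicates a preimage. For Gram matrices, $\wedge$ is the sum and $\vee$ is the parallel sum.

\begin{example}
For $\sT$, let $S_1=A_2+B_1A_1^{-1}B_1^T$ and $S_2=A_3+B_2S_1^{-1}B_2^T$. Then $S_1^{-1}$ is the Gram matrix of $U_2\vee B_1U_1$, and $S_2$ is that of $U_3\wedge(B_2^T)^{-1}(U_2\vee B_1U_1)$. For $\sA$, the inverse of
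\[
S_{a,2}=A_3+B_2A_1^{-1}B_2^T-B_2A_1^{-1}B_1^TS_1^{-1}B_1A_1^{-1}B_2^T
\]
is the Gram matrix of $U_3\vee B_2(U_1\wedge B_1^{-1}U_2)$. All the exact block-diagonal preconditioners in \cite{bg26} arise in this way.
\end{example}

\subsection{Test problems}

A \emph{test problem} $M$ is a system, with spaces $M_i$ and matrices $B_e^M$, in which each norm $|\cdot|_i$ is zero on a subspace $U_i$ and infinite elsewhere. A Schur norm $F$ is then zero on a subspace $F(M)$ and infinite elsewhere. The operations above become intersection, sum, preimage, image, and product of subspaces. We say that $M$ \emph{passes} $F\sqsubseteq G$ if $F(M)\subseteq G(M)$. Since $F(M\oplus N)=F(M)\oplus F(N)$, a direct sum passes if and only if its summands do.

A \emph{map} $f:K\to K'$ of systems is a tuple of linear maps $f_i:V_i\to V_i'$ with $f_jB_e=B_e'f_i$ for all edges. It acts componentwise on products of fields and commutes with assembled matrices. For test problems, $\Hom(M,N)$ is the space of maps that send each $U_i$ of $M$ into the corresponding subspace of $N$.

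Let $\{p_{ia}\}$ and $\{q_{ib}\}$ be orthonormal bases of $U_i$ and $U_i^\perp$ in $M_i$. The \emph{sizes} of maps $f:M\to K$ and $g:K\to M$ are defined by
\[
\|f\|^2=\sum_{i,a}|f_ip_{ia}|_i^2,\qquad \|g\|^2=\sum_{i,b}|g_i^Tq_{ib}|_{i*}^2,
\]
where $i$ runs over the weighted fields. Tuples that are not maps have infinite size. Whenever the factors on the right are finite,
\begin{equation}
\label{eq:size}
|f_iu|_i\le\|f\|\,|u|\quad(u\in U_i),\qquad \dist(g_iv,U_i)\le\|g\|\,|v|_i .
\end{equation}
As a function of the columns of the $f_i$, the size $\|f\|$ is a Schur norm. We call it $H_M$. It satisfies $H_M(N)=\Hom(M,N)$.

\paragraph{Notation} The letter $C$ denotes constants that may depend on the pattern and on the formulas and test problems under discussion. They never depend on the system $K$ or on its dimensions.

\begin{lemma}[Comparison with test problems]
\label{lem:compare}
Let $F$ be a Schur norm, and suppose that $f:M\to K$ and $g:K\to M$ have finite size and that $\|x\|_F<\infty$.
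\begin{enumerate}[label=(\roman*)]
\item If $\xi\in F(M)$, then $\|f\xi\|_F\le C\|f\|\,|\xi|$.
\item $\dist(gx,F(M))\le C\|g\|\,\|x\|_F$.
\item There are a test problem $M_F$ and a vector $\xi_F\in F(M_F)$, depending only on $F$, such that $x=h\xi_F$ for some map $h:M_F\to K$ with $\|h\|\le C\|x\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $v$, linearly in $\xi$, with $Lv=0$, $Rv=\xi$, and $v_l\in U_{i(l)}$ for $l\in\Lambda$. Insert $u=fv$ in \eqref{eq:schur} and use \eqref{eq:size}.

(ii) On the kernel of $L$ in $M$, the seminorm $\dist(Rv,F(M))$ vanishes wherever $\sum_{l\in\Lambda}\dist(v_l,U_{i(l)})$ does. This kernel is a fixed finite-dimensional space, so the first seminorm is at most $C$ times the second. Apply this to $v=gu$, where $u$ is a minimizer in \eqref{eq:schur}, and use \eqref{eq:size}.

(iii) For each component $u_l$, introduce a basis vector $\bar u_l$ in field $i(l)$, and a basis vector $B_e\bar u_l$ in field $j$ for each edge $e:i(l)\to j$. Form the quotient by the span of the components of $L\bar u$ and their images under the $B_e$. Let the $U_i$ be spanned by the classes of the $\bar u_l$ with $l\in\Lambda$. This defines $M_F$, and $\xi_F=R\bar u$ lies in $F(M_F)$. A minimizer $u$ satisfies $Lu=0$, so $\bar u\mapsto u$ defines a map $h$ with $h\xi_F=x$. Each $p_{ia}$ is a fixed combination of the $\bar u_l$ with $l\in\Lambda$, and this bounds $\|h\|$.
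\end{proof}

Test problems are limits of ordinary matrices. For $s\ge1$, let $\sK_M(s)$ be the definite instance with off-diagonal blocks $B_e^M$ and norms
\[
|v|_i^2=|v|^2+s\dist(v,U_i)^2 .
\]
We call $\{\sK_M(s)\}_{s\ge1}$ the \emph{test family} of $M$. For any system $K$, let $K^0$ and $K^1$ be the test problems with the same $B_e$ and with all $U_i=0$ and all $U_i=V_i$, respectively. If $K$ is a definite instance, then \eqref{eq:schur} gives
\begin{equation}
\label{eq:01}
F(K^0)=\{x:\|x\|_F=0\},\qquad F(K^1)=\{x:\|x\|_F<\infty\}.
\end{equation}

\begin{lemma}[Test families]
\label{lem:family}
An estimate holds uniformly on the test family of $M$ if and only if $M^0$, $M$, and $M^1$ pass it.
\end{lemma}

\begin{proof}
In $\sK_M(s)$, a Schur norm $F$ is finite precisely on $F(M^1)$. We claim that it is equivalent there, uniformly in $s$, to
\begin{equation}
\label{eq:asymp}
\dist(x,F(M^0))+\sqrt s\,\dist(x,F(M)).
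\end{equation}
The identity maps from $\sK_M(s)$ to $M^0$ and $M$ have sizes $O(1)$ and $O(s^{-1/2})$, so Lemma~\ref{lem:compare}(ii) gives the lower bound. For the upper bound, split $x$ orthogonally along $F(M^0)\subseteq F(M)\subseteq F(M^1)$. Apply Lemma~\ref{lem:compare}(i) to the three parts and to the identity maps from $M^0$, $M$, and $M^1$, whose sizes are $0$, $O(1)$, and $O(\sqrt s)$.

By \eqref{eq:asymp}, the three inclusions imply a uniform estimate. The converse holds because the three subspaces consist of the vectors whose norms are, respectively, zero, bounded in $s$, and finite.
\end{proof}

\begin{proposition}[Transfer principle]
\label{prop:transfer}
For an estimate $F\sqsubseteq G$, the following are equivalent: (a) it holds uniformly on all systems; (b) it holds uniformly on all definite instances; (c) every indecomposable test problem passes it.
\end{proposition}

\begin{proof}
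Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:family}. If (c) holds, then $\xi_F\in G(M_F)$. Parts (i) and (iii) of Lemma~\ref{lem:compare} now give $\|x\|_G=\|h\xi_F\|_G\le C\|h\|\le C\|x\|_F$.
\end{proof}

\section{Structural and spectral properties}
\label{sec:properties}

Proposition~\ref{prop:transfer} describes the estimates that are true for all data. Applications usually rely on estimates that are true only for particular data. We now measure how far such an estimate is from holding on a given system.

\subsection{Indecomposable test problems}
\label{sec:indec}

A representation of a directed graph assigns a finite-dimensional real vector space to each vertex and a linear map to each arrow. It is a direct sum of indecomposable representations, uniquely up to isomorphism and order. We recall the following result \cite{gabriel,bgp}; see also \cite[Chapter VIII]{ars}.

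\begin{theorem}[Gabriel's theorem]
\label{thm:gabriel}
A finite connected directed graph without oriented cycles has finitely many indecomposable representations, up to isomorphism, if and only if its underlying graph is a Dynkin diagram $\mathsf A_n$, $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$, or $\mathsf E_8$. In that case they are in bijection with the positive roots, their endomorphisms are multiples of the identity, and they can be ordered so that there is no nonzero homomorphism from a later one to an earlier one.
\end{theorem}

Direct the pendant edges of the diagram toward the fields. Test problems are then the representations whose pendant maps are injective. The kernel of a pendant map splits off as a direct summand, so we lose exactly one indecomposable representation per weighted field. The diagrams $\mathsf A_4,\mathsf A_5,\mathsf D_4,\mathsf D_5,\mathsf E_6$ have $10,15,12,20,36$ positive roots, which gives the counts in Table~\ref{tab:diagrams}. We fix one test problem in each indecomposable class.

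\begin{example}[The 33 test problems]
\label{ex:33}
Consider $\sT$ with three weighted fields, and write $J_1=B_1$ and $J_3=B_2^T$. Four test problems have $M_2=0$: one of $M_1,M_3$ is $\R$, with subspace $0$ or $\R$, and the other is zero. In the remaining ones $J_1$ and $J_3$ are inclusions, so we only need to specify subspaces $U_1\subseteq M_1$, $U_3\subseteq M_3$, and $U_2$ of $M_2$. Let $\one$ be the vector of ones.
\begin{itemize}
\item $M_2=\R$, with any choice of these subspaces (18 problems).
\item $M_2=\R^2$ and $U_2=\langle\one\rangle$. The pair $(U_1,M_1)$ is $(0,\ell)$, $(\ell,\ell)$, or $(\ell,\R^2)$ with $\ell=\langle e_1\rangle$. The pair $(U_3,M_3)$ has the same three options with $\ell=\langle e_2\rangle$ (9 problems).
\item $M_2=\R^3$, $U_1=\langle e_1\rangle$, $M_1=\langle e_1,e_2\rangle$, $U_3=\langle e_3\rangle$, $M_3=\langle e_2,e_3\rangle$, and $U_2=\langle\one\rangle$ or $\one^\perp$ (2 problems).
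\end{itemize}
In the last two groups, an endomorphism preserves the coordinate axes and $U_2$, so it is scalar. Hence all 33 problems are indecomposable. They are distinguished by their dimensions, so the list is complete. The list for $\sA$ is obtained by transposing the matrices and replacing each $U_i$ by $U_i^\perp$. If field $i$ is not weighted, we keep the problems with $U_i=0$.
\end{example}

\subsection{A complete set of invariants}

For tuples $f_i:M_i\to V_i$ and $g_i:V_i\to M_i$, write $\tr(gf)=\sum_i\tr(g_if_i)$.

\begin{definition}
The \emph{invariant} $\gamma_M(K)$ is the least $c\ge1$ such that
\[
|\tr(gf)|\le c\,\|f\|\,\|g\|
\]
for all maps $f:M\to K$ and $g:K\to M$ of finite size.
\end{definition}

Thus $\gamma_M(K)$ is the norm of an explicit bilinear form, truncated below at 1. It is large when $K$ comes close to containing $M$ as a direct summand. We call $M$ \emph{degenerate} if $M=M^0$ or $M=M^1$. In that case one of the two sizes vanishes on all maps, so $\gamma_M$ takes only the values $1$ and $\infty$. Twelve of the 33 problems are degenerate.

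\begin{example}
Consider a classical system with $A_1,A_2\succ0$ and $B\ne0$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme nonzero singular values of $A_2^{-1/2}BA_1^{-1/2}$. The two nondegenerate test problems have $M_1=M_2=\R$ and $B^M=1$, with $(U_1,U_2)=(\R,0)$ or $(0,\R)$. The maps are $f=(x,Bx)$ and $g=(y^TB,y^T)$, and the invariants are $\max\{1,2\sigma_{\max}\}$ and $\max\{1,2/\sigma_{\min}\}$. We recover the continuity and inf-sup constants.
\end{example}

\begin{lemma}[Duality]
\label{lem:dual}
The dual of the size $\|g\|$ with respect to the pairing $\tr(gf)$ is a Schur norm $T_M$ in the columns of $f$. On a test problem $N$, the space $T_M(N)$ consists of the tuples $f$ with $\tr(gf)=0$ for all $g\in\Hom(N,M)$.
\end{lemma}

\begin{proof}
Let $\|f\|_{T_M}^2$ be the minimum of $\sum_{i,b}|w_{ib}|_i^2$ over all representations
\[
f_i=\sum_bw_{ib}q_{ib}^T+\sum_{e:k\to i}B_eh_e-\sum_{e:i\to j}h_eB_e^M ,
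\]
where $h_e:M_j\to V_i$ is arbitrary for $e:i\to j$, and the first sum is absent if $i$ is not weighted. This is a Schur norm. For every tuple $g$,
\[
\tr(gf)=\sum_{i,b}(g_i^Tq_{ib})^Tw_{ib}+\sum_{e:i\to j}\tr\big((g_jB_e-B_e^Mg_i)h_e\big).
\]
Maximizing $2\tr(gf)-\sum|w_{ib}|_i^2$ over $w$ and $h$ shows that the dual of $T_M$ is $\|g\|$, and the first claim follows by dualizing again. For $K=N$, the size $\|g\|$ is zero on $\Hom(N,M)$ and infinite elsewhere, which gives the second.
\end{proof}

We can now state our main result. Empty maxima and products are equal to 1.

\begin{theorem}[Classification, Dynkin diagrams]
\label{thm:main}
Suppose that the diagram is a Dynkin diagram. Let $E$ be an estimate, and let $\sR(E)$ be the set of indecomposable test problems that do not pass $E$. There is a constant $C$ such that every system $K$, and in particular every instance, satisfies
\begin{equation}
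\label{eq:main}
C^{-1}\max_{M\in\sR(E)}\gamma_M(K)\ \le\ c_E(K)\ \le\ C\prod_{M\in\sR(E)}\gamma_M(K).
\end{equation}
Consequently, $E$ holds uniformly on a family if and only if $\gamma_M$ is bounded on it for every $M\in\sR(E)$.
\end{theorem}

\begin{proof}
Let $E$ be $F\sqsubseteq G$.

\noindent{\bf Lower bound.} Let $M\in\sR(E)$, assume that $c_E(K)<\infty$, and let $f$ and $g$ have finite size. The map $h=gf$ from $M$ to itself satisfies $\dist(h_ip_{ia},U_i)\le\|f\|\|g\|$ by \eqref{eq:size}. On the fixed space of maps from $M$ to itself, these distances all vanish only on $\Hom(M,M)=\R I$. Therefore
\begin{equation}
\label{eq:scalar}
|gf-\lambda I|\le C\|f\|\,\|g\|,\qquad\text{where }\lambda=\frac{\tr(gf)}{\sum_i\dim M_i}.
\end{equation}
Fix $\xi\in F(M)\setminus G(M)$. By Lemma~\ref{lem:compare},
\[
\dist(gf\xi,G(M))\le C\|g\|\,\|f\xi\|_G\le Cc_E\|g\|\,\|f\xi\|_F\le Cc_E\|g\|\,\|f\| .
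\]
Together with \eqref{eq:scalar}, this gives $|\lambda|\dist(\xi,G(M))\le Cc_E\|f\|\|g\|$. Hence $\gamma_M\le Cc_E$.

\noindent{\bf Factorization.} Let $M$ be indecomposable. Let $\iota_t:M\to N_t$ run through bases of the spaces $\Hom(M,N)$, for all indecomposable $N\ne M$. Every $N_t$ comes after $M$ in the order of Theorem~\ref{thm:gabriel}. Define a Schur norm $\Phi$ by
\begin{equation}
\label{eq:factor}
\|f\|_\Phi^2=\min\Big\{\sum_t\|f^{(t)}\|^2\ :\ f=\sum_tf^{(t)}\iota_t,\quad f^{(t)}:N_t\to K\Big\}.
\end{equation}
Every indecomposable $N$ passes the estimate $H_M\wedge T_M\sqsubseteq\Phi$. For $N\ne M$, this is true because the $\iota_t$ include a basis of $\Hom(M,N)$. For $N=M$, an element of $(H_M\wedge T_M)(M)$ is a multiple of the identity with zero trace, so it is zero. Proposition~\ref{prop:transfer} and the definition of $\gamma_M$ now give
\begin{equation}
\label{eq:key}
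\|f\|_\Phi\le C\big(\|f\|+\|f\|_{T_M}\big)\le C\gamma_M\|f\|
\end{equation}
whenever $\gamma_M$ and $\|f\|$ are finite.

\noindent{\bf Upper bound.} Assume that the product in \eqref{eq:main} is finite. Let $\Gamma_M$ be the product of $\gamma_N$ over those $N\in\sR(E)$ that do not precede $M$. We show, by induction from the last problem to the first, that
\begin{equation}
\label{eq:induct}
\|f\xi\|_G\le C\,\Gamma_M\|f\|\,|\xi|\qquad\text{for }\xi\in F(M)\text{ and }f:M\to K\text{ of finite size}.
\end{equation}
If $M\notin\sR(E)$, then $\xi\in G(M)$ and Lemma~\ref{lem:compare}(i) applies. If $M\in\sR(E)$, use \eqref{eq:key} to write
\[
f\xi=\sum_tf^{(t)}(\iota_t\xi),\qquad \|f^{(t)}\|\le C\gamma_M\|f\| .
\]
Here $\iota_t\xi\in F(N_t)$ and $\gamma_M\Gamma_{N_t}\le\Gamma_M$, so \eqref{eq:induct} for the $N_t$ implies \eqref{eq:induct} for $M$. If there are no $N_t$, then the sum is empty and $f=0$.

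Finally, let $\|x\|_F<\infty$ and write $x=h\xi_F$ as in Lemma~\ref{lem:compare}(iii). Fix a decomposition of $M_F$ into indecomposable problems. The components of $\xi_F$ lie in the corresponding spaces $F(M)$, and the restrictions of $h$ have size at most $C\|x\|_F$. Summing \eqref{eq:induct} over the components proves the upper bound.
\end{proof}

\subsection{Estimates under hypotheses}

We say that $E_1,\dots,E_r$ \emph{imply} $E_0$ if $E_0$ holds uniformly on every family of definite instances on which $E_1,\dots,E_r$ do.

\begin{theorem}[The test families are conclusive]
\label{thm:rules}
Suppose that the diagram is a Dynkin diagram. If $E_1,\dots,E_r$ do not imply $E_0$, then the test family of some indecomposable $M$ is a counterexample. For double saddle-point patterns and rational coefficients, implication is therefore decided by finitely many rank computations.
\end{theorem}

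\begin{proof}
Take any family that is a counterexample. By Theorem~\ref{thm:main}, $\gamma_M$ is unbounded on it for some $M\in\sR(E_0)$, and this $M$ passes $E_1,\dots,E_r$. Choose a member $K$ with $\gamma_M(K)$ large. By \eqref{eq:scalar}, there are maps $f$ and $g$ for which $gf$ is invertible. Then $M^0$ is a direct summand of $K^0$, and $M^1$ is a direct summand of $K^1$. The constants of $E_1,\dots,E_r$ are finite on $K$, so $K^0$ and $K^1$ pass these estimates by \eqref{eq:01}. Hence $M^0$ and $M^1$ pass them too, and Lemma~\ref{lem:family} shows that the test family of $M$ is a counterexample. The last statement follows from Lemma~\ref{lem:family} and Example~\ref{ex:33}.
\end{proof}

\subsection{Other diagrams}

\begin{theorem}[No finite classification outside the Dynkin diagrams]
\label{thm:converse}
Suppose that the diagram is not a Dynkin diagram. There is no finite list of functions of a definite instance such that the estimates that hold uniformly on a family are determined by which of these functions are bounded on it.
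\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gabriel}, there are infinitely many indecomposable test problems. If a finite list existed, infinitely many of their test families would satisfy the same uniform estimates. Choose $N$ among these problems, and then choose $M$ among them that is not a summand of $\tilde N=N^0\oplus N\oplus N^1$. Define $\Phi$ by \eqref{eq:factor}, with the $\iota_t$ now forming a basis of $\Hom(M,\tilde N)$. Then $\tilde N$ passes $H_M\sqsubseteq\Phi$. If $M$ passed this estimate, its identity would factor through a sum of copies of $\tilde N$, making $M$ a summand of $\tilde N$. By Lemma~\ref{lem:family}, the estimate holds uniformly on the test family of $N$ but not on that of $M$, a contradiction.
\end{proof}

\section{Preconditioning}
\label{sec:prec}

A block-diagonal preconditioner $\sP=\diag(P_i)$ is of \emph{Schur type} if it is given by a Schur norm $X_i$ on each field, with Gram matrix $P_i$ on primal fields and $P_i^{-1}$ on dual fields. We apply it only to instances for which these matrices exist and are positive definite. Put
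\[
\mu=\max\{|\lambda|,\,|\lambda|^{-1}\ :\ \lambda\text{ is an eigenvalue of }\sP^{-1}\sK\}.
\]
We call $\sP$ \emph{robust} on a family if $\mu$ is bounded on it.

Let $X_\pm$ and $U_\pm$ be the products of the norms $X_i$ and $U_i$ over the primal and the dual fields. For a field that is not weighted, $U_i$ here means $V_i$ if the field is primal and $0$ if it is dual. Consider the four estimates
\begin{equation}
\label{eq:robust}
X_+\simeq U_+\wedge B^{-1}X_-,\qquad X_-\simeq U_-\vee BX_+ .
\end{equation}
The next lemma is the criterion of \cite{z11} and \cite[Theorem 2.2]{bsz}. We include a proof to fix the constants.

\begin{lemma}[Robustness criterion]
\label{lem:bsz}
If $c$ is the largest of the four constants in \eqref{eq:robust}, then $c^2\le2\mu^3$ and $\mu\le5c^4$.
\end{lemma}

\begin{proof}
By a congruence we may assume that $\sP=I$. Negating the dual rows turns $\sK$ into $\sD+\sN$, where $\sD=\diag(A_+,A_-)$ and $\sN$ is skew-symmetric. Set $\sQ=\sD+\sN^T\sN$. After dualizing the second relation in \eqref{eq:robust}, we see that $q=c^2$ is the least $q\ge1$ with $q^{-1}I\preceq\sQ\preceq qI$.

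We have $\|\sD\|_2,\|\sN\|_2\le\mu$, so $\sQ\preceq2\mu^2I$. Also $\mu^{-2}|x|^2\le|(\sD+\sN)x|^2\le2\mu\,x^T\sQ x$. Hence $q\le2\mu^3$.

Conversely, $\|\sD+\sN\|_2\le2q$. Suppose that $|x|=1$ and $\delta=|(\sD+\sN)x|\le1$. Then $x^T\sD x\le\delta$, so $|\sD x|^2\le q\delta$ and $|\sN x|^2\le2\delta^2+2q\delta$. This gives $q^{-1}\le x^T\sQ x\le5q\delta$, and so $\mu\le5q^2$.
\end{proof}

Combining Lemma~\ref{lem:bsz} with Theorem~\ref{thm:main} gives two-sided bounds for all these preconditioners.

\begin{corollary}[Eigenvalue bounds, preconditioners of Schur type]
\label{cor:prec}
Suppose that the diagram is a Dynkin diagram and that $\sP$ is of Schur type. Let $\sR$ be the set of indecomposable test problems on which \eqref{eq:robust} fails as a pair of identities between subspaces. Then
\[
C^{-1}\max_{M\in\sR}\gamma_M^{2/3}\ \le\ \mu\ \le\ C\prod_{M\in\sR}\gamma_M^4 .
\]
\end{corollary}

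\subsection{Preconditioners for $\sA_0$ and $\sT_0$}

Let $\sA_0$ and $\sT_0$ be the matrices \eqref{eq:forms} with $A_1\succ0$ and $A_2=A_3=0$. For $\sA_0$ we take $n_2,n_3\ge1$, and we let $\theta$ be the smallest principal angle between the ranges of $A_1^{-1/2}B_1^T$ and $A_1^{-1/2}B_2^T$. The effect of this angle on particular preconditioners was observed in \cite{bb26,bg26}. It is the only obstruction for the whole class.

\begin{theorem}[The two unregularized forms]
\label{thm:unreg}
Let $\sP$ be of Schur type, and consider the nonsingular instances for which it is positive definite.
\begin{enumerate}[label=(\roman*)]
\item For $\sT_0$, we have $\mu\le C$ on all these instances.
\item For $\sA_0$, either $\mu\le C$ on all these instances, or $C^{-1}\theta^{-2/3}\le\mu\le C\theta^{-4}$ on all of them. Both cases occur. The second holds whenever the first block is given by $X_1=U_1$, that is, $P_1=A_1$.
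\end{enumerate}
\end{theorem}

\begin{proof}
Since $\mu<\infty$, Corollary~\ref{cor:prec} shows that $\gamma_M$ is finite for $M\in\sR$. It is thus equal to 1 if $M$ is degenerate. The path of three fields has six intervals. Each carries a scalar test problem with $U_1=0$, and a second one with $U_1=\R$ if it contains field 1. These degenerate problems account for all nine test problems of $\sT_0$, which proves (i).

They account for ten of the eleven test problems of $\sA_0$. The last one is
\[
M_1=\R^2,\qquad B_1^M=\begin{bmatrix}1&0\end{bmatrix},\qquad B_2^M=\begin{bmatrix}0&1\end{bmatrix},\qquad U_1=\langle\one\rangle .
\]
A map $f$ is determined by $f_1=[\,x_1\ x_2\,]$ with $B_2x_1=0$ and $B_1x_2=0$. The vector $x=x_1+x_2$ is arbitrary, because $B$ has full row rank. A map $g$ is determined by $g_2=y^T$ and $g_3=z^T$. With $a=A_1^{-1/2}B_1^Ty$ and $b=A_1^{-1/2}B_2^Tz$, we find
\[
\|f\|=\frac{|A_1^{1/2}x|}{\sqrt2},\qquad\|g\|=\frac{|a-b|}{\sqrt2},\qquad\tr(gf)=2(a+b)^TA_1^{1/2}x .
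\]
Hence $\gamma_M=4\max|a+b|/|a-b|=4\cot(\theta/2)$. The two cases in (ii) are $M\notin\sR$ and $M\in\sR$.

If $X_1=U_1$, then \eqref{eq:robust} on $M$ would require $X_2(M)\times X_3(M)=\langle\one\rangle$, which is impossible. On the other hand, the norms
\[
X_2=B_1(U_1\wedge B_2^{-1}0),\qquad X_3=B_2(U_1\wedge B_1^{-1}0),\qquad X_1=U_1\wedge B_1^{-1}X_2\wedge B_2^{-1}X_3
\]
all give the zero subspace on $M$, so they satisfy \eqref{eq:robust} there. Here $P_3=S_{a,2}$, the block $P_2$ is its counterpart with $B_1$ and $B_2$ exchanged, and $P_1=A_1+B_1^TP_2^{-1}B_1+B_2^TP_3^{-1}B_2$. These blocks are positive definite for every nonsingular $\sA_0$.
\end{proof}

\subsection{General rational formulas}

The restriction to Schur norms can be replaced by conditions that do not refer to how a formula is written.

\begin{definition}
\label{def:adm}
An \emph{admissible formula} assigns a positive definite block-diagonal matrix $\sP(\sK)$ to every definite instance, subject to the following conditions.
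\begin{enumerate}[label={[F\arabic*]}]
\item\label{F1} It commutes with fieldwise direct sums, and $\sP(Z^T\sK Z)=Z^T\sP(\sK)Z$ for invertible block-diagonal $Z$.
\item\label{F2} For fixed sizes and fixed $B$, its entries are rational functions of the entries of the $A_i$, regular on the definite instances.
\item\label{F3} There is a constant $C$ such that $\sP(\sK')\preceq C\sP(\sK)$ whenever $B'=B$ and $\frac13A_i\preceq A_i'\preceq3A_i$ for all $i$.
\end{enumerate}
\end{definition}

Condition \ref{F3} says that the diagonal blocks may be replaced by spectrally equivalent approximations. A preconditioner of Schur type that is positive definite on all definite instances is admissible. Indeed, \ref{F1} and \ref{F3} are immediate from \eqref{eq:schur}. Condition \ref{F2} holds because, for fixed $B$, we minimize a positive definite form in $(u_l)_{l\in\Lambda}$ over a fixed affine subspace.

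We now prove the converse. The first step is a device from noncommutative function theory \cite{kvv}, and the last is modeled on the extremal interpolation methods of Aronszajn and Gagliardo \cite{ag}.

\begin{theorem}[Admissible formulas are of Schur type]
\label{thm:adm}
If the diagram is a Dynkin diagram, then every admissible formula is spectrally equivalent, uniformly on all definite instances, to a preconditioner of Schur type.
\end{theorem}

\begin{proof}
Fix a field $k$. Let $\|\cdot\|_P$ be the norm with Gram matrix $P_k$ if $k$ is primal and $P_k^{-1}$ if $k$ is dual.

\noindent{\bf Bounded maps.} Let $t:K\to K'$ be a map of definite instances with $|t_iv|_i\le\beta|v|_i$ on all weighted fields, where $\beta>0$. We claim that
\begin{equation}
\label{eq:functor}
\|tx\|_P\le C\beta\|x\|_P .
\end{equation}
By scaling, let $\beta=1$. The shear $(x,x')\mapsto(x,tx+x')$ on $K\oplus K'$ commutes with the $B_e$, and it and its inverse increase squared field norms by a factor of at most 3. By \ref{F1} and \ref{F3}, it increases $\|\cdot\|_P$ by a bounded factor. Applying it to $(x,0)$ proves \eqref{eq:functor}.

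\noindent{\bf Test families.} Let $M$ be indecomposable, and let $W(s)$ be the Gram matrix of $\|\cdot\|_P$ in $\sK_M(s)$. The identity maps between $\sK_M(s)$ and $\sK_M(1)$ give $C^{-1}I\preceq W(s)\preceq CsI$. By \ref{F2}, $W(s)$ is rational in $s$, so $W(s)=sW_1+O(1)$ with $W_1\succeq0$. Put $Z_M=\ker W_1$. Since $sW_1\preceq W(s)+CI\preceq CW(s)$, we have in $\sK_M(s)$
\[
\|\xi\|_P\le C|\xi|\quad(\xi\in Z_M),\qquad\sqrt s\,\dist(\xi,Z_M)\le C\|\xi\|_P\quad(\xi\in M_k).
\]
Now fix a definite instance $K$. A map $f:M\to K$, viewed as a map from $\sK_M(s)$, has $\beta=\|f\|+o(1)$ as $s\to\infty$. A map $g:K\to M$, viewed as a map into $\sK_M(s)$, has $\beta=\sqrt s\,(\|g\|+o(1))$. Letting $s\to\infty$ in \eqref{eq:functor}, we obtain
\begin{equation}
\label{eq:orbit}
\|f\xi\|_P\le C\|f\|\,|\xi|\quad(\xi\in Z_M),\qquad\dist(gx,Z_M)\le C\|g\|\,\|x\|_P .
\end{equation}

\noindent{\bf Two Schur norms.} Let $M$ run over the indecomposable problems, $\xi$ over a basis of $Z_M$, and $\eta$ over a basis of $Z_M^\perp$. Define
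\[
\|x\|_F^2=\min\Big\{\sum_{M,\xi}\|f^{M,\xi}\|^2:x=\sum_{M,\xi}f^{M,\xi}\xi\Big\},\qquad
\|x\|_G^2=\sum_{M,\eta}\|x\eta^T\|_{T_M}^2 .
\]
Here $f^{M,\xi}:M\to K$, and $x\eta^T$ stands for the tuple with this entry in field $k$ and zeros elsewhere. Since $\tr(g\,x\eta^T)=\eta^Tg_kx$, the bounds \eqref{eq:orbit} give $\|x\|_G\le C\|x\|_P\le C\|x\|_F$. Taking identity maps shows that $G(M)\subseteq Z_M\subseteq F(M)$ for each indecomposable $M$. By Proposition~\ref{prop:transfer}, $\|x\|_F\le C\|x\|_G$, so the three norms are uniformly equivalent.
\end{proof}

\subsection{All robust admissible preconditioners for $\sT$ and $\sA$}

We use $J_1=B_1$ and $J_3=B_2^T$ as in Example~\ref{ex:33}, and put $\Delta=J_1V_1\wedge J_3V_3$. For $(i,k)=(1,3)$ and $(3,1)$, define six norms on field 2 by
\begin{align*}
Y_{i,0}&=0, & Y_{i,1}&=J_kV_k, & Y_{i,2}&=U_2\vee\Delta,\\
Y_{i,3}&=U_2\vee J_kU_k\vee\Delta, & Y_{i,4}&=U_2\vee J_kV_k, & Y_{i,5}&=V_2,
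\end{align*}
and set
\[
\Sigma_i=U_i\wedge J_i^{-1}(U_2\vee J_kU_k),\qquad X_{i,r}=\Sigma_i\vee\big(U_i\wedge J_i^{-1}Y_{i,r}\big).
\]
The Gram matrix of $\Sigma_i$ is the Schur complement of $\sT$ onto field $i$. The estimates $\Sigma_i\sqsubseteq X_{i,r}\sqsubseteq U_i$ hold uniformly, so $X_{i,r}$ has a positive definite Gram matrix $P_{i,r}$ on every definite instance.

\begin{theorem}[The 36 robust preconditioners]
\label{thm:list}
Consider all matrices $\sT$ with $A_1,A_2,A_3\succ0$ and arbitrary $B_1,B_2$. For an admissible formula $\sP$, the condition number of $\sP^{-1/2}\sT\sP^{-1/2}$ is bounded over these matrices if and only if $\sP$ is uniformly spectrally equivalent to one of
\[
\sP_{r,r'}=\diag\big(P_{1,r},\ A_2+B_1P_{1,r}^{-1}B_1^T+B_2^TP_{3,r'}^{-1}B_2,\ P_{3,r'}\big),\qquad0\le r,r'\le5 .
\]
No two of these 36 formulas are uniformly equivalent. After reordering the fields, the same list applies to $\sA$ with $A_1,A_2,A_3\succ0$.
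\end{theorem}

\begin{proof}
Taking direct sums with one fixed instance shows that the condition number is bounded if and only if $\mu$ is. By Theorem~\ref{thm:adm}, we may assume that $\sP$ is of Schur type. By Lemma~\ref{lem:bsz} and Proposition~\ref{prop:transfer}, it is robust if and only if, on every test problem,
\begin{equation}
\label{eq:robustT}
X_2=U_2+J_1X_1+J_3X_3,\qquad X_1\times X_3=\{(x,z)\in U_1\times U_3:J_1x+J_3z\in X_2\}.
\end{equation}
Given the first identity, the second is equivalent to
\begin{equation}
\label{eq:interval}
\Sigma_1\subseteq X_1\subseteq U_1,\qquad\Sigma_3\subseteq X_3\subseteq U_3 .
\end{equation}
It implies \eqref{eq:interval} because $U_2\subseteq X_2$. Conversely, assume \eqref{eq:interval}. Then $X_1\times X_3$ is contained in the right-hand side. From any $(x,z)$ in the right-hand side we can subtract an element of $X_1\times X_3$ so that $J_1x+J_3z\in U_2$, and the remainder lies in $\Sigma_1\times\Sigma_3$.

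It remains to list the Schur norms $X_1$ that satisfy \eqref{eq:interval}; the case of $X_3$ is symmetric. By Proposition~\ref{prop:transfer}, two Schur norms are uniformly equivalent precisely when they agree on the 33 test problems. Inspection of Example~\ref{ex:33} shows that $\Sigma_1\ne U_1$ on exactly five of them. In each of these, $U_1=\langle e_1\rangle$ and $\Sigma_1=0$:
\[
\begin{array}{c|ccccc}
 & M_2 & M_1 & U_2 & U_3 & M_3\\ \hline
N_1 & \R & \R & 0 & 0 & \R\\
N_2 & \R^2 & \R^2 & \langle\one\rangle & 0 & \langle e_2\rangle\\
N_3 & \R^3 & \langle e_1,e_2\rangle & \langle\one\rangle & \langle e_3\rangle & \langle e_2,e_3\rangle\\
N_4 & \R^2 & \langle e_1\rangle & \langle\one\rangle & 0 & \langle e_2\rangle\\
N_5 & \R & \R & 0 & 0 & 0
\end{array}
\]
The linear maps
\[
a\mapsto(a,0),\qquad(a,b)\mapsto(a,b,b),\qquad(a,b,c)\mapsto(a,b),\qquad(a,b)\mapsto a-b
\]
define homomorphisms $N_5\to N_4\to N_3\to N_2\to N_1$ that send $e_1$ to $e_1$. By Lemma~\ref{lem:compare}(i), the set of $t$ with $e_1\in X_1(N_t)$ therefore has the form $\{t:t\le r\}$ with $0\le r\le5$. This leaves at most six classes. From the table, $e_1\in Y_{1,r}(N_t)$ if and only if $t\le r$, so $X_{1,r}$ realizes the $r$th class. The first identity in \eqref{eq:robustT} then determines the middle block.

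Finally, exchanging the first two fields turns $-\sA$ into a matrix of the form $\sT$. This affects neither admissibility nor the condition number.
\end{proof}

\begin{remark}
The nested Schur complement preconditioner $\diag(A_1,S_1,S_2)$ of \cite{sz} is equivalent to $\sP_{5,0}$, and elimination from the other end gives $\sP_{0,5}$. The formula $\sP_{5,5}$ is equivalent to the classical preconditioner for the $2\times2$ partition, which is the reverse preconditioner of \cite{bb26}. On the scalar problem with $U_1=U_3=\R$ and $U_2=0$, all 36 formulas have $X_2\ne U_2$. Thus none of them retains the middle block of $\sT$, or the leading block of $\sA$. For classical systems only $N_5$ remains, and the same proof leaves two formulas: $\diag(A_1,A_2+BA_1^{-1}B^T)$ and $\diag(A_1+B^TA_2^{-1}B,A_2)$.
\end{remark}

\subsection{Triple saddle-point systems}

Consider the following \emph{robustness problem}. We are given finitely many estimates and a preconditioner of Schur type that is positive definite on all definite instances, with rational coefficients throughout. We must decide whether the preconditioner is robust on every family of definite instances on which the estimates hold uniformly. For double saddle-point patterns, Theorem~\ref{thm:rules} and Lemma~\ref{lem:bsz} solve this problem.

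To show that one more field makes it unsolvable, we use a theorem of Gurevich \cite{gurevich} on implications between equations of nonempty words,
\begin{equation}
\label{eq:words}
u_1=v_1,\ \dots,\ u_r=v_r\quad\Longrightarrow\quad u_0=v_0 .
\end{equation}
It states that no decidable set of such implications contains all those that are true in every semigroup and none of those that fail in some finite semigroup. The use of subspaces to encode word problems is classical; see Lipshitz \cite{lipshitz}.

\begin{theorem}[Undecidability]
\label{thm:undec}
The robustness problem for the triple saddle-point pattern is undecidable.
\end{theorem}

\begin{proof}
Denote the off-diagonal blocks by $J_1:V_1\to V_2$, $J_3:V_3\to V_2$, and $J_4:V_3\to V_4$. We compose Schur norms on $V_2\times V_2$ by
\[
\|(x,z)\|_{FG}^2=\min_y\big(\|(x,y)\|_G^2+\|(y,z)\|_F^2\big).
\]
This operation is associative and respects uniform equivalence on any given family. The equivalence classes on that family therefore form a semigroup. On test problems, the operation is composition of linear relations. Let $\dom F$ be the image of $F$ under the projection onto the first component.

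Put $D=J_1V_1$, $D'=J_1U_1$, $Z=J_3(J_4^{-1}U_4)$, and $Z'=J_3(J_4^{-1}0)$. Define Schur norms by
\begin{align*}
\tau&=\{(x,y)\in D\times D\ :\ x+z\in J_3U_3\text{ and }y+z\in U_2\text{ for some }z\in Z\},\\
\pi&=\{(x,y)\in D\times D'\ :\ x-y\in U_2\vee Z'\},
\end{align*}
where each membership contributes the corresponding squared norm, and we minimize over $z$. Given \eqref{eq:words} in $m$ letters, set $\rho_j=(\pi\tau^j)\wedge(D'\times V_2)$ for $1\le j\le m$. Take as hypotheses
\begin{equation}
\label{eq:hyp}
u_k(\rho)\simeq v_k(\rho)\quad(1\le k\le r),\qquad D'\sqsubseteq\dom u_0(\rho),
\end{equation}
and take the preconditioner
\begin{gather*}
X_1=\Big(U_1\wedge J_1^{-1}\dom\big(u_0(\rho)\wedge v_0(\rho)\big)\Big)\vee\big(U_1\wedge J_1^{-1}U_2\big),\\
X_2=U_2\vee J_1U_1,\qquad X_3=U_3\wedge J_3^{-1}X_2,\qquad X_4=U_4\vee J_4X_3 .
\end{gather*}
It is positive definite on definite instances, because $U_1\wedge J_1^{-1}U_2\sqsubseteq X_1\sqsubseteq U_1$ holds uniformly and the other blocks are the usual nested Schur complements.

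\noindent{\bf True implications.} Suppose that \eqref{eq:words} is true in every semigroup. On a family that satisfies \eqref{eq:hyp} uniformly, we then have $u_0(\rho)\simeq v_0(\rho)$ uniformly. The last hypothesis gives $X_1\simeq U_1$. So the preconditioner is uniformly equivalent to that of Sogn and Zulehner, for which $\mu$ is bounded in terms of the number of fields alone \cite[Theorems 2.1 and 2.2]{sz}. The answer is yes.

\noindent{\bf Finite counterexamples.} Suppose that \eqref{eq:words} fails in a finite semigroup. Adjoin an identity and let the semigroup act by left multiplication. This gives matrices $G_1,\dots,G_m$ on a space $W_0$ that satisfy the premises of \eqref{eq:words} and have $u_0(G)\ne v_0(G)$. Let $W=W_0^{m+1}$, identify $W_0$ with the first factor, and define
\[
S(w_0,\dots,w_m)=(0,w_0,\dots,w_{m-1}),\qquad\Pi(w_0,\dots,w_m)=w_0+\sum_{j=1}^mG_jw_j\in W_0 .
\]
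Then $\Pi$ is a projection onto $W_0$, and $\Pi S^j=G_j$ on $W_0$. Let $M$ have $M_1=W$ and $M_2=M_3=M_4=W\times W$, with
\begin{gather*}
J_1w=(w,0),\qquad J_3=I,\qquad J_4(w,w')=(w,\Pi w'),\\
U_1=W_0,\qquad U_2=\{(w,w)\},\qquad U_3=\{(w,Sw)\},\qquad U_4=0\times W .
\end{gather*}
On $M$ we have $Z=0\times W$ and $Z'=0\times\ker\Pi$. Identifying $D$ with $W$, we see that $\tau$, $\pi$, and $\rho_j$ are the graphs of $S$, $\Pi$, and $G_j$. Hence $M$ passes \eqref{eq:hyp}. On $M^0$ we have $D'=0$, and every $\rho_j$ is $\{(0,0)\}$. On $M^1$ we have $D'=D$, and every $\rho_j$ is $D\times D$. Both pass \eqref{eq:hyp}, so the hypotheses hold uniformly on the test family of $M$ by Lemma~\ref{lem:family}.

However, $X_1(M)=\ker(u_0(G)-v_0(G))$ is a proper subspace of $U_1$, whereas $(U_+\wedge B^{-1}X_-)(M)$ contains $U_1\times0$. Thus \eqref{eq:robust} fails on $M$. By Lemmas~\ref{lem:family} and~\ref{lem:bsz}, the preconditioner is not robust on this family, and the answer is no.

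An algorithm for the robustness problem would therefore contradict Gurevich's theorem.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Among block-tridiagonal patterns in which every field is weighted, the double saddle-point pattern is the largest whose estimates have a finite classification. Classical systems have two nondegenerate invariants, double saddle-point systems have 21, and for triple saddle-point systems no finite number is enough. This answers the first question of \cite{bg26} for Schur complement estimates. For the second, the unregularized forms have different diagrams, $\mathsf A_4$ and $\mathsf D_4$, and only the latter has a nondegenerate test problem. When all three diagonal blocks are definite, the two forms have the same robust preconditioners, and none of these retains the leading block of $\sA$.

Our results have limits. They concern exact preconditioners and their spectrally equivalent approximations, and say nothing about the cost of applying them. The constants depend on the formula, and we do not claim that they or the exponents are sharp. The count in Theorem~\ref{thm:list} allows off-diagonal blocks of any rank, and some of the 36 formulas coincide under rank restrictions. Finally, fractional powers, which are common in operator preconditioning, are excluded by \ref{F2}. It would be interesting to know how much of the classification survives when they are allowed.

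\begin{thebibliography}{99}

\bibitem{ad} W.~N. Anderson, Jr. and R.~J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem{ag} N.~Aronszajn and E.~Gagliardo. Interpolation spaces and interpolation methods. \emph{Ann. Mat. Pura Appl.}, 68:51--117, 1965.

\bibitem{ars} M.~Auslander, I.~Reiten, and S.~O. Smal{\o}. \emph{Representation Theory of Artin Algebras}. Cambridge University Press, 1995.

\bibitem{bsz} A.~Beigl, J.~Sogn, and W.~Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. \emph{SIAM J. Matrix Anal. Appl.}, 41:1590--1615, 2020. arXiv:1912.09995.

\bibitem{bb18} F.~P.~A. Beik and M.~Benzi. Iterative methods for double saddle point systems. \emph{SIAM J. Matrix Anal. Appl.}, 39:902--921, 2018.

\bibitem{bb26} L.~Bergamaschi and M.~Bergamaschi. Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems. arXiv:2610.17940, 2026.

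\bibitem{bmpp} L.~Bergamaschi, A.~Mart\'{\i}nez, J.~W. Pearson, and A.~Potschka. Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices. arXiv:2506.02816, 2025.

\bibitem{bgp} I.~N. Bernstein, I.~M. Gelfand, and V.~A. Ponomarev. Coxeter functors and Gabriel's theorem. \emph{Russian Math. Surveys}, 28(2):17--32, 1973.

\bibitem{bg23} S.~Bradley and C.~Greif. Eigenvalue bounds for double saddle-point systems. \emph{IMA J. Numer. Anal.}, 43:3564--3592, 2023.

\bibitem{bg26} S.~Bradley and C.~Greif. Classification of double saddle-point systems. arXiv:2605.14157, 2026.

\bibitem{ew} M.~Enomoto and Y.~Watatani. Relative position of three subspaces in a Hilbert space. arXiv:1407.6852, 2014.

\bibitem{fw} P.~A. Fillmore and J.~P. Williams. On operator ranges. \emph{Adv. Math.}, 7:254--281, 1971.

\bibitem{gabriel} P.~Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Math.}, 6:71--103, 1972.

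\bibitem{gurevich} Yu.~Sh. Gurevich. The problem of equality of words for certain classes of semigroups (in Russian). \emph{Algebra i Logika}, 5(5):25--35, 1966.

\bibitem{kvv} D.~S. Kaliuzhnyi-Verbovetskyi and V.~Vinnikov. \emph{Foundations of Free Noncommutative Function Theory}. American Mathematical Society, 2014.

\bibitem{lipshitz} L.~Lipshitz. The undecidability of the word problems for projective geometries and modular lattices. \emph{Trans. Amer. Math. Soc.}, 193:171--180, 1974.

\bibitem{mw} K.-A. Mardal and R.~Winther. Preconditioning discretizations of systems of partial differential equations. \emph{Numer. Linear Algebra Appl.}, 18:1--40, 2011.

\bibitem{mgw} M.~F. Murphy, G.~H. Golub, and A.~J. Wathen. A note on preconditioning for indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{prest} M.~Prest. \emph{Purity, Spectra and Localisation}. Cambridge University Press, 2009.

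\bibitem{sz} J.~Sogn and W.~Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. \emph{IMA J. Numer. Anal.}, 39:1328--1359, 2019. arXiv:1708.09245.

\bibitem{z11} W.~Zulehner. Nonstandard norms and robust estimates for saddle point problems. \emph{SIAM J. Matrix Anal. Appl.}, 32:536--560, 2011.

\end{thebibliography}

\end{document}
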